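\documentclass[12pt]{elsarticle}

\makeatletter
\def\ps@pprintTitle{%
  \let\@oddhead\@empty
  \let\@evenhead\@empty
  \let\@oddfoot\@empty
  \let\@evenfoot\@oddfoot
}
\makeatother

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\newcommand{\B}{{\sf B}}
\newcommand{\K}{{\sf K}}
\newcommand{\cK}{{\sf \overline{K}}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\begin{frontmatter}

\title{A Short Completeness Proof for the Logic of\\ Knowledge and Blameworthiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Naumov and Tao axiomatized distributed knowledge and coalition blameworthiness in one-shot games with imperfect information, where each initial state and complete action profile lead to at least one outcome. Their proof of strong completeness rests on a tree of maximal consistent sets, a quotient of this tree, and a series of derived principles of blame.

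This article gives a shorter, self-contained proof of the same theorem, for the same axioms and an arbitrary set of agents. A parity condition takes the place of the tree and the quotient, and one short induction takes the place of the derived principles.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this article is the completeness of a logic of blame in multiagent systems. The principle of alternative possibilities, discussed by Frankfurt~\cite{f69}, ties responsibility to the ability to act otherwise. Naumov and Tao~\cite{nt18,nt20} adapted it to imperfect information: a coalition is blamable for a statement when the statement is true and the members, by pooling their information, knew how to prevent it.

Consider a staircase lamp wired to two switches, so that it is lit when exactly one switch is up. Ann sees the first switch and can flip it. Ben sees the second switch but cannot reach it. Neither of them sees the lamp. Suppose that both switches are down, Ann does nothing, and the staircase stays dark. A flip would have lit the lamp, but for all Ann knew it might have turned the lamp off. Together, Ann and Ben had enough information to choose the right action. In symbols,
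$$
\neg\B_{\{a\}}(\mbox{``It is dark.''})
\qquad\mbox{and}\qquad
\B_{\{a,b\}}(\mbox{``It is dark.''}).
$$

The main theorem of~\cite{nt18} is the strong completeness of a logical system for the modality $\B$ and the distributed knowledge modality $\K$. The contribution of this article is a simpler proof of that theorem, with no change to the axioms or the games and no restriction on the set of agents. There are two simplifications.

The first is suggested by the staircase. We give each formula $\K_D\psi$ a lamp of its own and give each member of $D$ one switch for this lamp. An initial state is a setting of all switches, and an outcome is just a maximal consistent set. A coalition that includes $D$ can tell the state of the lamp. Any other coalition misses a switch, and a flip of that switch changes the lamp unnoticed. These two observations replace the tree, the induction along its paths, and the quotient used in~\cite{nt18}.

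The second concerns blame. The original proof derives four auxiliary principles for $\B$, including an $n$-coalition form of the Joint Responsibility axiom. We instead reason inside one maximal consistent set, take a shortest disjunction that witnesses an inconsistency, and list a true disjunct first. Then the axiom applies as it stands, once for each further disjunct. Apart from textbook propositional logic, the resulting completeness proof has eight lemmas, against eighteen in~\cite{nt18}.

Section~\ref{related section} discusses earlier work. Sections~\ref{syntax section} and~\ref{axioms section} recall the semantics and the axioms. Section~\ref{examples section} derives two standard facts about knowledge. Soundness is checked in Section~\ref{soundness section}, and the new proof is in Section~\ref{completeness section}. Section~\ref{conclusion section} concludes.

\section{Related Literature}\label{related section}

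Naumov and Tao first axiomatized blameworthiness under perfect information~\cite{nt19}, in games close to those of Pauly's coalition logic~\cite{p02}. The system considered here is from~\cite{nt18}; see also~\cite{nt20}. All our comparisons refer to the text of~\cite{nt18}. We keep several ideas from these works: an action is a formula that the agent vetoes, an agent abstains by vetoing $\bot$, and the Joint Responsibility and Blame for Known Cause axioms together yield the existence lemma for $\B$. Applying that lemma to $\top$ to show that the game always has an outcome is also their idea. Their later system~\cite{nt21} has a different language, with seeing-to-it responsibility and individual knowledge.

The obstacle in completeness proofs for distributed knowledge is that the canonical relation of a group can be smaller than the intersection of the relations of its members. One remedy is to unravel the canonical model into a tree, as Fagin, Halpern, and Vardi do~\cite{fhv92}. W\'ang and {\AA}gotnes~\cite{wa20} shortened this method by building a treelike model directly. Trees of maximal consistent sets are also used in recent logics of knowledge and strategies~\cite{no23,lw25}.

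Another remedy is copying, a method associated with Vakarelov~\cite{v91}. Balbiani and van Ditmarsch~\cite{bd24} and Balbiani, van Ditmarsch, and Lerouvillois~\cite{bdl26} apply it to distributed knowledge. They start from a model in which each group has its own relation and replace each state $w$ with copies $(w,f)$, where $f$ is an auxiliary function. Zolin~\cite{z25} gives a further uniform construction for logics with intersection.

The copying constructions are the closest relatives of our initial states. The idea of controlling the relation of a group by a sum modulo two of labels attached to its members comes from that line of work. It is also the familiar way to share a secret bit, and we do not claim it as new. Our version applies parity directly to formulae, so it needs no intermediate model and no transfer of truth between models. It works for infinite coalitions, and it makes the indistinguishability relation of the coalition of all agents the identity, which is why no quotient is needed.

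\section{Syntax and Semantics}\label{syntax section}

The definitions of this section and the axioms of the next are those of~\cite{nt18}. Fix a set $\A$ of agents, finite or infinite, and a nonempty set of propositional variables. Every subset of $\A$, including $\varnothing$, is a \emph{coalition}. The language $\Phi$ is generated by the grammar
$$
\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\K_C\phi\;|\;\B_C\phi,
$$
where $p$ is a variable and $C$ is a coalition. The other Boolean connectives and the constants $\bot$ and $\top$ are the usual abbreviations, and $\cK_C\phi$ abbreviates $\neg\K_C\neg\phi$. An empty disjunction is $\bot$.

\begin{definition}\label{game}
A game $(I,\{\sim_a\}_{a\in\A},\Delta,\Omega,P,\pi)$ consists of
\begin{enumerate}
\item a set $I$ of initial states, with an equivalence relation $\sim_a$ for each agent $a$,
\item a nonempty set $\Delta$ of actions and a set $\Omega$ of outcomes,
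\item a set $P\subseteq I\times\Delta^\A\times\Omega$ of plays such that, for all $\alpha\in I$ and $\delta\in\Delta^\A$, some $\omega\in\Omega$ satisfies $(\alpha,\delta,\omega)\in P$,
\item a set $\pi(p)\subseteq P$ for each propositional variable $p$.
\end{enumerate}
\end{definition}

A function $s\in\Delta^C$ is an \emph{action profile} of coalition $C$, and it is \emph{complete} if $C=\A$. The notation $s=_C\delta$ means that $s(a)=\delta(a)$ for all $a\in C$, and $\alpha\sim_C\alpha'$ means that $\alpha\sim_a\alpha'$ for all $a\in C$. In the staircase example, the initial states are the four positions of the two switches, and each agent distinguishes two states when that agent's own switch differs in them.

\begin{definition}\label{sat}
Truth of a formula at a play $(\alpha,\delta,\omega)\in P$ is given by the following clauses:
\begin{enumerate}
\item $(\alpha,\delta,\omega)\Vdash p$ if $(\alpha,\delta,\omega)\in\pi(p)$,
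\item negation and implication are classical,
\item $(\alpha,\delta,\omega)\Vdash\K_C\phi$ if $\phi$ is true at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$,
\item $(\alpha,\delta,\omega)\Vdash\B_C\phi$ if $(\alpha,\delta,\omega)\Vdash\phi$ and some profile $s\in\Delta^C$ prevents $\phi$ at $\alpha$.
\end{enumerate}
Here $s\in\Delta^C$ prevents $\phi$ at $\alpha$ if $\phi$ is false at all plays $(\alpha',\delta',\omega')$ with $\alpha\sim_C\alpha'$ and $s=_C\delta'$.
\end{definition}

\section{Axioms}\label{axioms section}

The axioms are the propositional tautologies and the following schemes.

\begin{enumerate}
\item Truth: $\K_C\phi\to\phi$ and $\B_C\phi\to\phi$,
\item Distributivity: $\K_C(\phi\to\psi)\to(\K_C\phi\to\K_C\psi)$,
\item Negative Introspection: $\neg\K_C\phi\to\K_C\neg\K_C\phi$,
\item Monotonicity: $\K_C\phi\to\K_D\phi$ and $\B_C\phi\to\B_D\phi$, for $C\subseteq D$,
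\item None to Blame: $\neg\B_\varnothing\phi$,
\item Blamelessness of Truth: $\neg\B_C\top$,
\item Joint Responsibility: for disjoint $C$ and $D$,\\
$\cK_C\B_C\phi\wedge\cK_D\B_D\psi\to(\phi\vee\psi\to\B_{C\cup D}(\phi\vee\psi))$,
\item Blame for Known Cause: $\K_C(\phi\to\psi)\to(\B_C\psi\to(\phi\to\B_C\phi))$,
\item Knowledge of Fairness: $\B_C\phi\to\K_C(\phi\to\B_C\phi)$.
\end{enumerate}

The \emph{theorems} are obtained from the axioms by Modus Ponens and by Necessitation, which infers $\K_C\phi$ from $\phi$. The notation $X\vdash\phi$ means that $\phi$ follows from the theorems and the members of $X$ by Modus Ponens alone. A set $X$ is \emph{consistent} if $X\nvdash\bot$.

Thus $\vdash$ is classical propositional consequence with the theorems as extra premises, and the textbook facts below apply to it~\cite{c80}. Since $\Phi$ may be uncountable, the second fact is obtained from Zorn's lemma: derivations are finite, so the union of a chain of consistent sets is consistent. We use the axiom of choice freely.

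\begin{lemma}\label{propositional lemma}
\begin{enumerate}
\item If $X\cup\{\phi\}\vdash\psi$, then $X\vdash\phi\to\psi$.
\item Every consistent set is included in a maximal consistent set.
\item A maximal consistent set $X$ is closed under $\vdash$. Also, $\neg\phi\in X$ iff $\phi\notin X$, and $\phi\to\psi\in X$ iff $\phi\notin X$ or $\psi\in X$.
\end{enumerate}
\end{lemma}

\section{Examples of Derivations}\label{examples section}

Only two derived facts are needed, and both are standard properties of knowledge. For a maximal consistent set $X$, let
$$
X/C=\{\phi\;|\;\K_C\phi\in X\}.
$$
Note that $X/C\subseteq X$ by the Truth axiom. Two sets \emph{agree} on a formula if it belongs to both of them or to neither.

\begin{lemma}\label{closure lemma}
If $X$ is maximal consistent and $X/C\vdash\phi$, then $\K_C\phi\in X$.
\end{lemma}
\begin{proof}
The set $X/C$ contains all theorems by Necessitation, and it is closed under Modus Ponens by the Distributivity axiom. Hence $\phi\in X/C$.
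\end{proof}

\begin{lemma}\label{agreement lemma}
If $X$ and $Y$ are maximal consistent, $X/C\subseteq Y$, and $D\subseteq C$, then $X$ and $Y$ agree on every formula $\K_D\phi$.
\end{lemma}
\begin{proof}
If $\K_D\psi\notin X$, then $\K_C\neg\K_D\psi\in X$ by the Negative Introspection and Monotonicity axioms, so $\neg\K_D\psi\in Y$. Thus, for every formula $\psi$,
\begin{equation}\label{one direction}
\K_D\psi\in Y\quad\mbox{implies}\quad\K_D\psi\in X.
\end{equation}
For the other direction, let $\K_D\phi\notin Y$. Then $\K_D\neg\K_D\phi\in Y$ by Negative Introspection. Hence $\K_D\neg\K_D\phi\in X$ by~(\ref{one direction}), and $\K_D\phi\notin X$ by the Truth axiom.
\end{proof}

\section{Soundness}\label{soundness section}

Soundness is also due to Naumov and Tao. We include the verification, although the next section does not use it.

\begin{theorem}\label{soundness theorem}
If $X\vdash\phi$, then $\phi$ is true at every play at which all members of $X$ are true.
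\end{theorem}
\begin{proof}
Modus Ponens preserves truth at a play, and Necessitation preserves validity. The axioms that mention only $\K$ are valid because each $\sim_C$ is an equivalence relation that can only shrink as $C$ grows. The Truth axiom for $\B$ is part of Definition~\ref{sat}. For the remaining axioms, fix a play with initial state $\alpha$.

A profile of $C$ that prevents $\phi$ at $\alpha$ also does so at every $\alpha'\sim_C\alpha$, which gives Knowledge of Fairness. It has an extension to any larger coalition, as $\Delta\ne\varnothing$, and every such extension prevents $\phi$ at $\alpha$. This gives Monotonicity. By the same two remarks, $\cK_C\B_C\phi$ and $\cK_D\B_D\psi$ provide profiles that prevent $\phi$ and $\psi$ at $\alpha$, and for disjoint $C$ and $D$ their union prevents $\phi\vee\psi$. This gives Joint Responsibility.

If $\K_C(\phi\to\psi)$ is true, then a profile of $C$ that prevents $\psi$ at $\alpha$ also prevents $\phi$, which gives Blame for Known Cause. The empty profile is compatible with the current play, which gives None to Blame. Finally, every profile is compatible with some play from $\alpha$, by item 3 of Definition~\ref{game}. This gives Blamelessness of Truth.
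\end{proof}

\section{Completeness}\label{completeness section}

Fix a maximal consistent set $X_0$. We define a canonical game $G(X_0)=(I,\{\sim_a\}_{a\in\A},\Delta,\Omega,P,\pi)$, prove that truth in it amounts to membership in the outcome, and deduce Theorem~\ref{completeness theorem}.

\begin{definition}\label{canonical outcome}
$\Omega$ is the set of all maximal consistent sets, and $\Delta=\Phi$.
\end{definition}

Call formulae of the form $\K_D\psi$ \emph{knowledge formulae}. Informally, each of them is a lamp, and $X_0$ says which lamps are lit before any switch is touched. A setting records who has flipped a switch for which lamp. Each agent sees only that agent's own switches.

\begin{definition}\label{canonical state}
A setting is a function $\alpha$ that assigns to each knowledge formula $\K_D\psi$ a finite subset of $D$. An outcome $X$ matches $\alpha$ if, for each knowledge formula $\kappa$,
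$$
X\mbox{ and }X_0\mbox{ agree on }\kappa\quad\mbox{iff}\quad|\alpha(\kappa)|\mbox{ is even}.
$$
The set $I$ consists of the settings that are matched by some outcome. For $\alpha,\alpha'\in I$, let $\alpha\sim_a\alpha'$ if $\alpha(\kappa)\cap\{a\}=\alpha'(\kappa)\cap\{a\}$ for each knowledge formula~$\kappa$.
\end{definition}

Each $\sim_a$ is an equivalence relation, and for every coalition $C$,
\begin{equation}\label{sim C}
\alpha\sim_C\alpha'\quad\mbox{iff}\quad\alpha(\kappa)\cap C=\alpha'(\kappa)\cap C\mbox{ for all }\kappa.
\end{equation}
In particular, $\sim_\A$ is the identity relation.

An agent who chooses action $\chi$ is said to veto $\chi$. So $\delta^{-1}(\chi)$ is the coalition of all agents who veto $\chi$ under a complete profile $\delta$. The rule of the game is that this coalition is not blamed for $\chi$.

\begin{definition}\label{canonical play}
An outcome $X$ obeys a complete profile $\delta$ if $\B_{\delta^{-1}(\chi)}\chi\notin X$ for each $\chi\in\Phi$. The set $P$ consists of the triples $(\alpha,\delta,X)$ such that $X$ matches $\alpha$ and obeys $\delta$. Finally, $\pi(p)=\{(\alpha,\delta,X)\in P\;|\;p\in X\}$.
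\end{definition}

Item 3 of Definition~\ref{game} will be verified in Lemma~\ref{totality lemma}. The first two lemmas are the two observations about lamps from the introduction.

\begin{lemma}\label{forth lemma}
If $X$ matches $\alpha$, $Y$ matches $\alpha'$, and $\alpha\sim_C\alpha'$, then $X/C\subseteq Y$.
\end{lemma}
\begin{proof}
Let $\K_C\phi\in X$. The sets $\alpha(\K_C\phi)$ and $\alpha'(\K_C\phi)$ are subsets of $C$, so they are equal by~(\ref{sim C}). Hence $X$ and $Y$ agree on $\K_C\phi$ by Definition~\ref{canonical state}. Thus $\K_C\phi\in Y$, and $\phi\in Y$ by the Truth axiom.
\end{proof}

\begin{lemma}\label{back lemma}
If $X$ matches $\alpha$ and $Y$ is an outcome with $X/C\subseteq Y$, then $Y$ matches some $\alpha'\in I$ with $\alpha\sim_C\alpha'$.
\end{lemma}
\begin{proof}
Consider a knowledge formula $\kappa=\K_D\psi$. If $X$ and $Y$ agree on $\kappa$, let $\alpha'(\kappa)=\alpha(\kappa)$. Otherwise, $D\nsubseteq C$ by Lemma~\ref{agreement lemma}. Choose $a\in D\setminus C$ and let $\alpha'(\kappa)$ be the symmetric difference of $\alpha(\kappa)$ and $\{a\}$.

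Then $\alpha'$ is a setting, and the parity has changed exactly on the formulae where $X$ and $Y$ disagree. So $Y$ matches $\alpha'$, and $\alpha'\in I$. No member of $C$ was added or removed, so $\alpha\sim_C\alpha'$.
\end{proof}

The next two lemmas supply outcomes that obey a given profile. Let $\delta_\bot$ be the complete profile in which every agent vetoes $\bot$.

\begin{lemma}\label{abstain lemma}
Every outcome obeys $\delta_\bot$.
\end{lemma}
\begin{proof}
The formula $\neg\B_\A\bot$ is a theorem by the Truth axiom. For any other formula $\chi$, the coalition $\delta_\bot^{-1}(\chi)$ is empty, and the None to Blame axiom applies.
\end{proof}

\begin{lemma}\label{veto lemma}
Let $X$ be an outcome with $\phi\in X$ and $\B_C\phi\notin X$. Let $\delta$ be a complete profile with $\delta(a)=\bot$ for all $a\notin C$. Then some outcome $Y\supseteq X/C\cup\{\phi\}$ obeys $\delta$.
\end{lemma}
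\begin{proof}
By Lemma~\ref{propositional lemma}, it is enough to prove the consistency of the set
$$
X/C\;\cup\;\{\phi\}\;\cup\;\{\neg\B_{\delta^{-1}(\chi)}\chi\;|\;\chi\in\Phi\}.
$$
If it is inconsistent, then there are formulae $\chi_1,\dots,\chi_n$ such that
\begin{equation}\label{witness}
X/C\vdash\phi\to\B_{D_1}\chi_1\vee\dots\vee\B_{D_n}\chi_n,
\qquad\mbox{where }D_i=\delta^{-1}(\chi_i).
\end{equation}
Take $n\ge 0$ as small as possible. Then the formulae $\chi_i$ are distinct, so the coalitions $D_i$ are pairwise disjoint. Also, $X/C\nvdash\neg\B_{D_i}\chi_i$ for each $i$, because a refutable disjunct could be dropped. This has two consequences.
\begin{enumerate}
\item[(a)] $D_i\subseteq C$. Otherwise $\chi_i$ is $\bot$, and $\neg\B_{D_i}\chi_i$ is a theorem by the Truth axiom.
\item[(b)] $\cK_{D_i}\B_{D_i}\chi_i\in X$. Otherwise $\K_{D_i}\neg\B_{D_i}\chi_i\in X$, and $\neg\B_{D_i}\chi_i\in X/C$ by (a) and the Monotonicity axiom.
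\end{enumerate}

Since $X/C\cup\{\phi\}\subseteq X$, the disjunction in~(\ref{witness}) belongs to $X$. So $n\ge 1$, and after renumbering we have $\B_{D_1}\chi_1\in X$. Let $\theta_1=\chi_1$, $\theta_{k+1}=\theta_k\vee\chi_{k+1}$, and $E_k=D_1\cup\dots\cup D_k$. By the Truth axiom $\chi_1\in X$, so every $\theta_k$ is in $X$.

We show by induction that $\B_{E_k}\theta_k\in X$ for $1\le k\le n$. The case $k=1$ holds by the renumbering. If $k<n$ and $\B_{E_k}\theta_k\in X$, then $\cK_{E_k}\B_{E_k}\theta_k\in X$ by the contrapositive of the Truth axiom for $\K$. Together with (b) and $\theta_{k+1}\in X$, the Joint Responsibility axiom for the disjoint coalitions $E_k$ and $D_{k+1}$ gives $\B_{E_{k+1}}\theta_{k+1}\in X$.

Hence $\B_C\theta_n\in X$ by (a) and the Monotonicity axiom. Also, $X/C\vdash\phi\to\theta_n$ by~(\ref{witness}) and the Truth axiom, so $\K_C(\phi\to\theta_n)\in X$ by Lemma~\ref{closure lemma}. As $\phi\in X$, the Blame for Known Cause axiom gives $\B_C\phi\in X$, a contradiction.
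\end{proof}

\begin{lemma}\label{totality lemma}
For all $\alpha\in I$ and $\delta\in\Delta^\A$, there is an outcome $Y$ such that $(\alpha,\delta,Y)\in P$.
\end{lemma}
\begin{proof}
Let $X$ match $\alpha$. We have $\top\in X$, and $\B_\A\top\notin X$ by the Blamelessness of Truth axiom. By Lemma~\ref{veto lemma}, some outcome $Y\supseteq X/\A$ obeys $\delta$. By Lemma~\ref{back lemma}, it matches some $\alpha'\sim_\A\alpha$, and $\alpha'=\alpha$ by~(\ref{sim C}).
\end{proof}

So $G(X_0)$ is a game, and we can prove the truth lemma for it.

\begin{lemma}\label{truth lemma}
$(\alpha,\delta,X)\Vdash\phi$ iff $\phi\in X$, for all $(\alpha,\delta,X)\in P$ and $\phi\in\Phi$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Variables are covered by Definition~\ref{canonical play}, and the Boolean cases by Lemma~\ref{propositional lemma}.

\smallskip
\noindent{\bf Case} $\phi=\K_C\psi$.

\noindent$(\Leftarrow)$ Let $\K_C\psi\in X$. By Lemma~\ref{forth lemma}, $\psi\in Y$ for each play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$. By the induction hypothesis, $\psi$ is true at all these plays.

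\noindent$(\Rightarrow)$ Let $\K_C\psi\notin X$. By Lemmas~\ref{propositional lemma} and~\ref{closure lemma}, some outcome $Y$ includes $X/C\cup\{\neg\psi\}$. By Lemmas~\ref{back lemma} and~\ref{abstain lemma}, there is a play $(\alpha',\delta_\bot,Y)$ with $\alpha\sim_C\alpha'$. By the induction hypothesis, $\psi$ is false at this play.

\smallskip
\noindent{\bf Case} $\phi=\B_C\psi$. If $\psi\notin X$, then both sides fail, by the induction hypothesis and the Truth axiom. So let $\psi\in X$. Then $\psi$ is true at $(\alpha,\delta,X)$, and we must show that some profile of $C$ prevents $\psi$ at $\alpha$ iff $\B_C\psi\in X$.

\noindent$(\Leftarrow)$ Let $\B_C\psi\in X$, and let $s$ be the profile in which every member of $C$ vetoes $\psi$. Consider a play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$ and $s=_C\delta'$. By the Knowledge of Fairness axiom and Lemma~\ref{forth lemma}, $\psi\to\B_C\psi\in Y$. But $Y$ obeys $\delta'$ and $C\subseteq(\delta')^{-1}(\psi)$, so $\B_C\psi\notin Y$ by the Monotonicity axiom. Hence $\psi\notin Y$, and $\psi$ is false at this play by the induction hypothesis. Thus $s$ prevents $\psi$ at $\alpha$.

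\noindent$(\Rightarrow)$ Let $\B_C\psi\notin X$, and consider any $s\in\Delta^C$. Extend $s$ to a complete profile $\delta'$ with value $\bot$ outside $C$. By Lemmas~\ref{veto lemma} and~\ref{back lemma}, there is a play $(\alpha',\delta',Y)$ with $\alpha\sim_C\alpha'$ and $\psi\in Y$. By the induction hypothesis, $\psi$ is true at this play. Thus $s$ does not prevent $\psi$ at $\alpha$.
\end{proof}

The strong completeness theorem of Naumov and Tao~\cite[Theorem~1]{nt18} now follows.

\begin{theorem}\label{completeness theorem}
Let $X\subseteq\Phi$ and $\phi\in\Phi$. If $X\nvdash\phi$, then some game has a play at which all members of $X$ are true and $\phi$ is false.
\end{theorem}
\begin{proof}
Extend the consistent set $X\cup\{\neg\phi\}$ to a maximal consistent set $X_0$, and consider the game $G(X_0)$. The outcome $X_0$ matches the setting $\alpha_0$ all of whose values are empty, and it obeys $\delta_\bot$ by Lemma~\ref{abstain lemma}. So $(\alpha_0,\delta_\bot,X_0)$ is a play. By Lemma~\ref{truth lemma}, the formulae true at this play are exactly the members of $X_0$.
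\end{proof}

\section{Conclusion}\label{conclusion section}

We reproved the strong completeness of Naumov and Tao's logic using a canonical game whose initial states are switch settings and whose outcomes are maximal consistent sets. Lemmas~\ref{forth lemma} and~\ref{back lemma}, which do the work of the tree, use no axiom about blame. A natural next question is whether they can also shorten the completeness proofs for other logics that combine distributed knowledge with strategies.

\end{document}
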